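# LARGE TOTALLY DUAL INTEGRAL SYSTEMS NEED NOT HAVE LARGE TOTALLY DUAL INTEGRAL PROPER SUBSYSTEMS

Claude

*Autonomous unpublished manuscript*

We construct, in one fixed (large) dimension, arbitrarily large totally dual integral systems whose totally dual integral proper subsystems all have bounded size. We also show that in a totally dual integral description of a full-dimensional polyhedron in $\mathbb R^n$, every vertex with at least $n+2$ tight rows has $n+2$ of them that have rank $n$ and form a totally dual integral system. This fails for $n+3$. Constraint matrices are integral, with distinct nonzero rows.

*Key words:* Total dual integrality, local strong unimodularity, Hilbert bases, tight cones.

## 1. Introduction

Gerards and Sebő [7] found, at each vertex of a full-dimensional polyhedron with a totally dual integral description, a smallest possible subsystem that defines the vertex and is again totally dual integral. We ask how much larger such a subsystem can be required to be.

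Matrices in this paper are integral and have distinct nonzero rows. A rational system $Ax\le b$ is *totally dual integral* (TDI) if, for every integral $w$, the program $\min\{yb \mid yA=w,\ y\ge 0\}$ has an integral optimal solution whenever it has an optimal solution. A *subsystem* consists of some of the inequalities and may describe a larger polyhedron. Other terminology is that of Schrijver [9].

Let $Ax\le b$ be a TDI description of a full-dimensional polyhedron in $\mathbb R^n$. The theorem of [7] says that the system is *locally strongly unimodular*: at each vertex, some $n$ tight rows have determinant $\pm1$. Equivalently, some $n$ tight inequalities of rank $n$ form a TDI system. One might expect that when many more inequalities are tight, TDI subsystems of intermediate size exist as well. Our main result shows that they need not.

**Theorem 1.** *There are integers $n$ and $c$ with the following property. For every $m$ there is a TDI system $Ax\le0$ of at least $m$ inequalities, describing a full-dimensional pointed cone in $\mathbb R^n$, in which no proper subsystem of more than $c$ inequalities is TDI.*

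The size $n$ in the theorem of Gerards and Sebő can nevertheless be raised twice.

**Theorem 2.** *Let $Ax\le b$ be a TDI description of a full-dimensional polyhedron in $\mathbb R^n$, and let $k\in\{1,2\}$. If at least $n+k$ inequalities are tight at a vertex, then some $n+k$ of them have rank $n$ and form a TDI system. For $k=3$ this is false.*

The proofs occupy Sections 3 and 4.

The closest earlier work is on the *tight cones* of Bruns and Gubeladze [3], which led to the disproof of Sebő's covering and Carathéodory conjectures [10, 3, 4]. In our language, a tight cone gives a TDI system $Ax\le0$ from which no single inequality can be deleted without losing total dual integrality. Such cones exist in every dimension $n\ge3$ [2, Remark 5], and further examples arise from products of polytopes [5, Section 3.2].

Tightness excludes only one size of subsystem. For instance, the tight system $C_{12}$ of [2] becomes TDI again when two suitable inequalities are deleted. Theorem 1 excludes all sizes between a constant and the size of the whole system, and we know of no earlier family with this property.

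Theorem 2 and [7] together show that the minimal Hilbert basis of a nonzero tight cone of dimension $n$ has at least $n+4$ elements. The six-dimensional cone $C_{10}$ of [3] attains this bound, and it is our example for $k=3$.

**Remarks.** The subsystems in Theorem 1 may have any rank. The constants $n$ and $c$ are large, and we have not computed them. We leave open the least possible $n$, whether $c=n+2$ is attainable, and whether the rows can be the homogenized lattice points of a polytope.

## 2. Hilbert bases

Let $H$ be a finite set of nonzero vectors in a lattice $\Lambda$. A *hole* of $H$ is a vector of $\operatorname{cone}(H)\cap\Lambda$ that is not a non-negative integer combination of $H$. A set without holes is a *Hilbert basis*. As a group, a Hilbert basis generates all lattice vectors in its linear span. The *excess* of $H$ is $|H|$ minus its rank.

A nonzero lattice vector of a pointed rational cone is *irreducible* if it is not the sum of two such vectors. The irreducible vectors form the *minimal Hilbert basis* of the cone, and they belong to every Hilbert basis that generates the cone.

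We use two known facts, from [9, Theorem 22.5] and [7, Section 3, Lemma] respectively.

(1) *If $Ax\le b$ is TDI, then the rows tight at any vertex form a Hilbert basis. A system $Ax\le Ax_0$ is TDI if and only if its rows form a Hilbert basis.*

The *height* over a facet of a full-dimensional rational cone is the linear form that vanishes on the facet, is non-negative on the cone, and maps $\Lambda$ onto $\mathbb Z$.

(2) *A Hilbert basis of a full-dimensional cone has an element of height 1 over each facet.*

Our theorems will follow from the next two statements.

(3) *There are $n$ and $c$, and arbitrarily large Hilbert bases $H\subset\mathbb Z^n$ of full-dimensional pointed cones, such that every Hilbert basis properly contained in $H$ has at most $c$ elements.*

(4) *Let $k\in\{1,2\}$. If a Hilbert basis of a pointed cone has rank $r$ and at least $r+k$ elements, then it contains a Hilbert basis of rank $r$ with exactly $r+k$ elements.*

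We close the section by checking that (4) fails for $k=3$. With indices modulo 5, put
$$f_i=(0,e_i),\qquad h_i=(1,\mathbf 1+e_{i-1}-e_i+e_{i+1})\in\mathbb Z\times\mathbb Z^5 .$$
These ten vectors form the Hilbert basis of the pointed cone $C_{10}$ [3, 4]; see also [2, Table 3]. We have
$$2(h_i+f_i)=h_{i-2}+h_{i+2}+f_{i-1}+f_{i+1}.$$
Any non-negative integer representation of $h_i+f_i$ uses exactly one $h_j$. The positions of the entries 2 force $j=i$, so the representation is unique. Hence deleting $h_i$ or $f_i$ leaves a hole.

## 3. Proof of Theorem 1

We start with a periodic chain of lattice vectors in a plane, and split these vectors into two pieces each, using extra coordinates. If the cone of a Hilbert subset contains a stretch of the chain, then the subset must contain the pieces. The pieces recombine into vectors further along the chain, so the stretch grows. We then show that every sufficiently large Hilbert subset starts this process.

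For $x=(x_1,x_2)\in\mathbb R^2$ put
$$\deg x=x_1,\qquad x^\pm=x_1\pm x_2/\sqrt{4095},\qquad \gamma x=(64x_1+x_2,\ 4095x_1+64x_2).$$
Then $\gamma$ is an automorphism of $\mathbb Z^2$, and $(\gamma x)^\pm=\alpha^{\pm1}x^\pm$, where $\alpha=64+\sqrt{4095}$.

Let $\Gamma=\{x\mid x^+>0,\ x^->0\}$ and $\rho(x)=x^+/x^-$. Two vectors of $\Gamma$ generate a cone containing all vectors of $\Gamma$ whose $\rho$-values lie between theirs.

Every integral vector of $\Gamma$ has degree at least 1. Those of degree 1 are $u_i=(1,i)$, $|i|\le63$. Since $\gamma u_{-63}=u_{63}$, the function $\rho$ orders the vectors $\gamma^ju_i$, $|i|\le62$, lexicographically by $(j,i)$. Among them, only those with $j=0$ have degree 1.

Let
$$I_-=\{-62,\dots,-43\},\qquad I_0=\{\pm1,\dots,\pm42\},\qquad I_+=\{43,\dots,62\},$$
and let $I$ be their union. Using $\gamma u_{-43}=(21,1343)$ and $\gamma^{-1}u_{43}=(21,-1343)$, one checks that
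$$\sum_{i\in I_-}u_i=2u_{42}+18u_{-63},\qquad \sum_{i\in I_0}u_i=2\gamma u_{-43}+2\gamma^{-1}u_{43},\qquad \sum_{i\in I_+}u_i=2u_{-42}+18u_{63}. \tag{5}$$
For $t\in\{-,0,+\}$, call the two terms on the corresponding right-hand side $z_t$ and $z_t'$. Each is twice an integral vector of $\Gamma$.

Let $M_t$ be the linear map that multiplies the coordinate $x^\pm$ by $z_t^\pm/(z_t+z'_t)^\pm$. It maps the rational basis $z_t+z_t',\ \gamma(z_t+z_t')$ to $z_t,\ \gamma z_t$, so it is rational. For $i\in I_t$ put $p_i=M_tu_i$. Then
$$p_i\in\mathbb Q^2,\qquad p_i\in\Gamma,\qquad u_i-p_i\in\Gamma,\qquad \sum_{i\in I_t}p_i=z_t .$$

Choose $K$ such that all $\gamma^jp_i$ and $\gamma^j(u_i-p_i)$ with $|j|>K$ have degree greater than 1. Then choose $N>2K$ such that $\gamma^Np_i-p_i\in\mathbb Z^2$ for all $i\in I$. This is possible because $\gamma$ has finite order modulo a common denominator of the $p_i$.

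Let $V$ be the real vector space generated by symbols $e_i^j$ ($i\in I$, $j\in\mathbb Z/N\mathbb Z$), subject only to the relations $\sum_{i\in I_t}e_i^j=0$ for all $j,t$. Its dimension is $121N$. We work in $\mathbb R^2\oplus V$, of dimension $n=121N+2$. The $V$-component of $x$ is denoted by $v(x)$, while $\deg x$, $x^\pm$ and $\rho(x)$ refer to its planar component.

For $j\in\mathbb Z$, the *generators of level $j$* are
$$a_i^j=(\gamma^jp_i,\ e_i^j),\qquad b_i^j=(\gamma^j(u_i-p_i),\ -e_i^j)\qquad(i\in I).$$
They satisfy
$$a_i^j+b_i^j=\gamma^ju_i,\qquad \sum_{i\in I_t}a_i^j=\gamma^jz_t,\qquad \sum_{i\in I_t}b_i^j=\gamma^jz'_t. \tag{6}$$

Let $\Lambda$ be the group generated by $\mathbb Z^2$ and all generators. We have $a_i^{j+N}-a_i^j\in\mathbb Z^2$. By (6), therefore, $\Lambda$ is generated by $\mathbb Z^2$ and the $a_i^j$ with $0\le j<N$, even if one index is omitted from each $I_t$. The $V$-components of the remaining $a_i^j$ form a basis of $V$. Thus $\Lambda$ is a lattice of rank $n$, and $\Lambda\cap\mathbb R^2=\mathbb Z^2$.

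The map $g$ that acts as $\gamma$ on the plane and sends $e_i^j$ to $e_i^{j+1}$ is an automorphism of $\Lambda$. Put $G=g^N$ and $\beta=\alpha^N$. Then $G$ preserves $v(x)$ and multiplies $x^\pm$ by $\beta^{\pm1}$.

Let $T$ be the set of generators of levels $0,\dots,N-1$. For $L\ge0$ put
$$C_L=\operatorname{cone}(T\cup GT\cup\dots\cup G^LT),\qquad J_L=\{0,\dots,(L+1)N-1\}.$$
The cone $C_L$ is full-dimensional, and it is pointed because all generators have positive degree. Let $H_L$ be its minimal Hilbert basis in $\Lambda$.

**Lemma 1.** *Let $x,y\in\Lambda$ be nonzero non-negative combinations of generators. If $x+y=\gamma^ju_i$ with $i\in I$, then $\{x,y\}=\{a_i^j,b_i^j\}$.*

**Proof.** Applying $g^{-j}$, we may assume $j=0$, so that $\deg x+\deg y=1$. Then $v(x)\ne0$, since otherwise both $x$ and $y$ would be integral vectors of $\Gamma$.

Fix a finite set of generators whose cone contains $x$ and $y$. With $s$ running over this set, consider the program
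$$\min\Big\{\sum\lambda_s\deg s\ \Big|\ \sum\lambda_sv(s)=v(x),\ \lambda\ge0\Big\}$$
and the corresponding program for $y$. Every linearly independent set of vectors $v(s)$ is part of a basis of the lattice $v(\Lambda)$. Hence both programs have integral vertices. As the costs are positive, their sets of optimal solutions are polytopes.

Take an optimal vertex of each program, and let $x'$ and $y'$ be the corresponding sums of generators. Then $v(x'+y')=0$ and $\deg(x'+y')\le1$. So only levels in $[-K,K]$ occur, and these are distinct modulo $N$.

Consequently, for fixed $j$ and $t$, the total multiplicity of $a_l^j$ minus that of $b_l^j$ is the same for all $l\in I_t$. The terms of $x'+y'$ can therefore be partitioned into groups of the three kinds in (6). Each group has degree at least 1, with equality only for a pair $\{a_l^0,b_l^0\}$. It follows that $\{x',y'\}=\{a_l^0,b_l^0\}$ for some $l$.

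The vectors $\pm e_l^0$ are distinct, so $x'$ and $y'$ are determined by $v(x)$ and do not depend on the vertices chosen. Moreover $\deg x'+\deg y'=1$, so the given representations of $x$ and $y$ are optimal as well. They are thus convex combinations of optimal vertices. Hence $x=x'$, $y=y'$ and $l=i$. ∎

**Lemma 2.** *Let $S\subseteq H_L$ be a Hilbert basis. If $\operatorname{cone}(S)$ contains $\gamma^ju_{-42}$ and $\gamma^ju_{42}$ for some $j\in J_L$, then $S$ contains all generators with levels in $J_L$, and $S=H_L$.*

**Proof.** Suppose $\gamma^ju_i\in\operatorname{cone}(S)$, where $j\in J_L$ and $i\in I$. This vector is reducible in $C_L$, so it is a sum of at least two elements of $S$. By Lemma 1 each summand is $a_i^j$ or $b_i^j$. Both occur, since the $V$-components cancel. Hence $a_i^j,b_i^j\in S$.

By (6), it follows that if $\operatorname{cone}(S)$ contains $\gamma^ju_i$ for all $i\in I_t$, then it contains $\gamma^jz_t$ and $\gamma^jz_t'$.

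Call $j\in J_L$ *good* if $\operatorname{cone}(S)$ contains both $\gamma^ju_{-42}$ and $\gamma^ju_{42}$. For a good $j$, the case $t=0$ and (5) give
$$\gamma^{j-1}u_{43},\ \gamma^{j+1}u_{-43}\in\operatorname{cone}(S). \tag{7}$$
Between these two vectors lie all $\gamma^{j+1}u_i$ with $i\in I_-$. If $j+1\in J_L$, the case $t=-$ now gives $\gamma^{j+1}u_{42}\in\operatorname{cone}(S)$, so $j+1$ is good. Likewise, using $t=+$, the level $j-1$ is good if it belongs to $J_L$.

Thus every $j\in J_L$ is good. By (7), $\operatorname{cone}(S)$ contains all $\gamma^ju_i$ with $j\in J_L$ and $i\in I$, so $S$ contains all generators of these levels. Hence $\operatorname{cone}(S)=C_L$ and $S=H_L$. ∎

Let $\omega_+,\omega_-\in\mathbb R^2$ be the vectors with $(x^+,x^-)=(1,0)$ and $(0,1)$ respectively.

**Lemma 3.** *There is a finite set $E\subset\Lambda$, with planar components in $\Gamma$, such that $H_L\subseteq\bigcup_{l\in\mathbb Z}G^lE$ for all $L$.*

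**Proof.** Let $w$ be the sum of the elements of $T$. It belongs to $\Gamma\cap\mathbb Z^2$ and to the interior of $\operatorname{cone}(T)$.

For generators $s$ we have $s/s^+\to\omega_+$ as $s^+\to\infty$, and $s/s^-\to\omega_-$ as $s^-\to\infty$. So there is an $R\ge2w^++2w^-$ with the following property. If $s_1,s_2$ are generators with $s_1^+\ge R$ and $s_2^-\ge R$, then $s_1$ has level at least $N$, $s_2$ has negative level, and
$$\frac{2w^+}{s_1^+}\,s_1+\frac{2w^-}{s_2^-}\,s_2-w\in\operatorname{cone}(T). \tag{8}$$
Indeed, the vector in (8) is close to $w$ when $R$ is large.

Take an element of $H_L$, and apply the power $G^{-l}$ for which its image $h$ satisfies $nR\le h^+<\beta nR$. Then $h$ is irreducible in $C=G^{-l}C_L$. By Carathéodory's theorem, $h=\sum\lambda_ss$ with at most $n$ of the generators defining $C$ and with $\lambda_s\ge 0$. Irreducibility gives $\lambda_s\le1$. In particular, $v(h)$ is bounded independently of $L$.

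Suppose $h^-\ge nR$. Then two of these generators satisfy $\lambda_{s_1}s_1^+\ge R$ and $\lambda_{s_2}s_2^-\ge R$. The levels defining $C$ form an interval containing the levels of $s_1$ and $s_2$, so $T\subset C$. The coefficients in (8) are at most $\lambda_{s_1}$ and $\lambda_{s_2}$, so $h-w\in C$. As $w\in C$ and $h^+>w^+$, this contradicts irreducibility.

Hence $0<h^-<nR$, and $h$ lies in a bounded set independent of $L$. ∎

**Lemma 4.** *There is a constant $c$, independent of $L$, such that every Hilbert basis $S\subseteq H_L$ with $|S|>c$ satisfies the hypothesis of Lemma 2.*

**Proof.** Put $\Omega=\bigcup_lG^lE$. Call a sum of elements of $\Omega$, with repetitions allowed, *reduced* if no nonempty subsum has $V$-component 0.

For such a sum, record how often each member of the finite set $v(\Omega)=v(E)$ occurs as the $V$-component of a term. Different records of reduced sums with the same total $V$-component are incomparable. By Dickson's lemma, there is therefore a bound $B$ on the number of terms of a reduced sum whose $V$-component lies in $v(E)$.

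Only $O(\log X)$ elements of $\Omega$ have degree at most $X$. So these reduced sums take only $O((\log X)^B)$ values of degree at most $X$. On the other hand, for each $h\in E$, the set $h+(\Gamma\cap\mathbb Z^2)$ has on the order of $X^2$ elements of degree at most $X$. We can thus fix $q_h\in\Gamma\cap\mathbb Z^2$ such that $h+q_h$ is not the value of any reduced sum.

Let $Y$ be the finite set of vectors in $\Gamma\cap\mathbb Z^2$ of degree at most $\max_{h\in E}\deg(h+q_h)$. Every expression of $h+q_h$ as a sum of elements of $\Omega$ has a subsum in $Y$. Since $S\subset\Omega$ is a Hilbert basis, we obtain:

(9) *If $G^l(h+q_h)\in\operatorname{cone}(S)$, then $\operatorname{cone}(S)$ meets $G^lY$.*

Choose a positive integer $D$ such that

(a) $h+q_h\in\operatorname{conv}\{G^{-l}h,\ h,\ G^{m}h\}$ for all $h\in E$ and all $l,m\ge D$;

(b) $\rho(G^Dx)>\rho(y)$ for all $x,y\in E\cup Y\cup T\cup\{u_{-42},u_{42}\}$.

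To see that (a) can be met, note that $G^mh-h$ and $G^{-l}h-h$ are planar vectors. As $l,m\to\infty$, their lengths tend to infinity and their directions tend to those of $\omega_+$ and $\omega_-$. So $q_h$ is eventually a combination of them with arbitrarily small positive coefficients.

Put $c=4D|E|$. If $|S|>c$, then there are $h\in E$ and integers $l_1<\dots<l_5$, with consecutive differences at least $D$, such that all $G^{l_i}h$ belong to $S$. By (a) and (9), $\operatorname{cone}(S)$ meets both $G^{l_2}Y$ and $G^{l_4}Y$. By (b), it then contains $G^{l_3}u_{-42}$ and $G^{l_3}u_{42}$.

It remains to check that $0\le l_3\le L$. If $l_3<0$, then by (b) the value $\rho(G^{l_2}h)$ is smaller than the $\rho$-value of every generator defining $C_L$. This contradicts $G^{l_2}h\in C_L$. The case $l_3>L$ is excluded in the same way, using $l_4$. Hence $j=Nl_3\in J_L$ is as required. ∎

**Proof of (3).** Identify $\Lambda$ with $\mathbb Z^n$. By Lemmas 2 and 4, every Hilbert basis properly contained in $H_L$ has at most $c$ elements. Lemma 2 applied to $S=H_L$ shows that $|H_L|>L$. ∎

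**Proof of Theorem 1.** Let the rows of $A$ be the elements of $H_m$. Their cone is full-dimensional and pointed, and hence so is $\{x\mid Ax\le0\}$. The theorem now follows from (1) and (3). ∎

## 4. Proof of Theorem 2

We first show that in excess at most 2 one can find complementary holes. The rounding criterion used in the proof is Sebő's [10]; see also [6], which describes Hilbert bases of excess 2 algebraically. The relaxation of right-hand sides follows Bell [1] and Scarf [8].

**Lemma 5.** *Suppose $S$ generates the group $\mathbb Z^r$, has at most $r+2$ elements, and has a hole. Then there are $S'\subseteq S$ and numbers $\lambda_s$, either all equal to $\frac12$ or all in $\{\frac13,\frac23\}$, such that $\sum_{s\in S'}\lambda_ss$ and $\sum_{s\in S'}(1-\lambda_s)s$ are both holes.*

**Proof.** Let $W=\{y\in\mathbb R^S\mid\sum y_ss=0\}$, a space of dimension at most 2, and let $W_{\mathbb Z}$ be its lattice of integral vectors. Call $y\in W$ *bad* if
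$$\sum(y_s-\lfloor y_s\rfloor)s=-\sum\lfloor y_s\rfloor s$$
is a hole. This means that no $z\in W_{\mathbb Z}$ satisfies $z\ge\lfloor y\rfloor$. Equivalently, every vector of $y+W_{\mathbb Z}$ has a coordinate at least 1. It suffices to find $y$ such that $y$ and $-y$ are bad and $2y$ or $3y$ is integral.

Write a hole as $-\sum m_ss$ with $m$ integral. The system $y\ge m$ is solvable in $W$ but not in $W_{\mathbb Z}$. Keep a minimal set of inequalities with this property, say $y_i\ge m_i$ for $i=1,\dots,q$. Then decrease the integers $m_i$ as far as possible while preserving the property. The solution set $Q\subset W$ is nonempty, and all its points are bad.

For each $j$ there is now a $z^j\in W_{\mathbb Z}$ such that the numbers $d_{ij}=z^j_i-m_i$ satisfy $d_{jj}=-1$ and $d_{ij}\ge0$ for $i\ne j$. If $d_{ij}>0$ and $d_{ji}>0$ for some pair, then $y=(z^i+z^j)/2$ lies in $Q$ and $-y\in y+W_{\mathbb Z}$, so we are done. Assume that there is no such pair.

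No $z^j$ is a convex combination of the others. Their convex hull contains no further lattice point, since such a point would lie in $Q$. If $q\ge4$, Radon's theorem gives two crossing segments, say $z^1z^2$ and $z^3z^4$. The crossing point satisfies the first two inequalities, which forces $d_{12},d_{21}>0$. Hence $q\le3$.

For every $j$, some $d_{ij}$ is positive. Otherwise, take a rational $y\in Q$. Then $z^j+M(y-z^j)$ would be a lattice point of $Q$ for a suitable positive integer $M$.

It follows that $q=3$ and, after renumbering, $d_{i,i+1}\ge1$ and $d_{i,i-1}=0$, with indices modulo 3. The triangle $z^1z^2z^3$ has no lattice points besides its vertices, so its edge vectors generate $W_{\mathbb Z}$.

Put $y=(z^2+z^3-2z^1)/3$. Every vector in $\pm y+W_{\mathbb Z}$ has the form $\sum\mu_jz^j$, where the $\mu_j$ are nonzero, are congruent modulo 1, and sum to 0. Choose $i$ with $\mu_i<0<\mu_{i+1}$. The $i$th coordinate of this vector is
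$$d_{i,i+1}\mu_{i+1}-\mu_i\ \ge\ \mu_{i+1}-\mu_i\ \ge\ 1 .$$
So $y$ and $-y$ are bad. ∎

In the next two lemmas, $H$ is the minimal Hilbert basis of a full-dimensional pointed cone, and $F$ is a facet. Put $H_F=H\cap F$, which is a Hilbert basis of $F$. Write $x\succeq y$ if $x-y\in F$. Let $Z$ be the set of elements of $H$ of height 1. They are pairwise incomparable.

Call $U\subseteq Z$ *closed* if every integral $x\in\operatorname{conv}(U)+F$ satisfies $x\succeq u$ for some $u\in U$. This says that $H_F\cup U$ has no hole of height 1. In particular, $Z$ is closed.

**Lemma 6.** *If $H_F$ has excess at most 1 and $|Z|\ge2$, then $Z$ has a closed subset of size 2.*

**Proof.** Let $D$ be the least integer such that, for some distinct $g,g'\in Z$, we can write $g'-g=\sum_{h\in H_F}c_hh$ with integers $c_h\le D$. By incomparability, $D\ge1$. Put $x=\sum\lceil c_h/D\rceil h$. If $x\in F$, then
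$$g-g'=\sum\big(D\lceil c_h/D\rceil-c_h\big)h-Dx$$
has an integer representation with all coefficients at most $D-1$, a contradiction. So $x\notin F$. Since $g+x\succeq g+(g'-g)/D$, there is a $g''\in Z$ with $g+x\succeq g''$, and $g''\ne g$. The pair $g,g''$ shows that $D=1$.

Suppose $F$ is defined within its span by integral linear forms $\sigma\ge0$. Rounding up the values $\varepsilon\sigma(g'-g)$, for $0<\varepsilon<1$, gives the following criterion.

(i) *The pair $\{g,g'\}$ is closed if all $\sigma(g'-g)\le1$, or if all $\sigma(g'-g)\ge-1$.*

If $H_F$ has excess 0, the forms are the coordinates in the basis $H_F$, and we are done.

Let $H_F$ have excess 1, and let $\sum b_iv_i=\sum a_lw_l$ be its primitive relation. Here $b_i>0$, $a_l\ge0$, and the $v_i,w_l$ list all of $H_F$. Some $a_l$ is positive, because $F$ is pointed. If both sides had a coefficient at least 2, then $\sum\lceil b_i/2\rceil v_i-\sum\lfloor a_l/2\rfloor w_l$ would be a hole. So we may assume that all $b_i=1$.

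Write $(\xi,\tau)$ for $\sum\xi_iv_i+\sum\tau_lw_l$. This representation is unique up to multiples of $(\mathbf 1,-a)$. The forms $\sigma_{il}=a_l\xi_i+\tau_l$ define $F$, as one sees by normalizing $\min\xi_i=0$. We need a second criterion.

(ii) *The pair $\{g,g'\}$ is closed if $g'-g=(\xi,\tau)$ with all $\xi_i\in\{-1,0\}$ and all $\tau_l\in\{-1,\dots,a_l+1\}$.*

Indeed, let $x\succeq\varepsilon(g'-g)$ be integral, with $0<\varepsilon<1$. Then $x$ has an integer representation $(\xi',\tau')$ with
$$\xi'\ge\varepsilon\xi+\theta\mathbf 1,\qquad \tau'\ge\varepsilon\tau-\theta a$$
for some $\theta\in(\varepsilon-1,\varepsilon]$. If $\theta\le0$, integrality gives $\xi'\ge0$ and $\tau'\ge0$, so $x\succeq0$. If $\theta>0$, it gives $\xi'\ge\xi+\mathbf 1$ and $\tau'\ge\lceil\varepsilon(\tau-a)\rceil\ge\tau-a$, so $x\succeq g'-g$. This proves (ii).

Since $D=1$, there are distinct $g,g'\in Z$ with $\sigma_{il}(g'-g)\le a_l+1$ for all $i,l$. Among such ordered pairs, choose one minimizing $d=\max\sigma_{il}(g'-g)$. Write $g'-g=(\xi,\tau)$ with $\max\xi_i=0$ and $\min\xi_i=-s$. Then $\tau_l\le a_l+1$ for all $l$, and $d=\max\tau_l$. By (i), we may assume that $d\ge2$ and that $\tau_l-a_ls\le-2$ for some $l$.

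For $0\le\varepsilon\le1-1/d$, put $x=(\lceil\varepsilon\xi\rceil,\lceil\varepsilon\tau\rceil)$. As $Z$ is closed, $g+x\succeq g''$ for some $g''\in Z$. All the values $\sigma_{il}(x)$ are at most $\min\{a_l+1,d-1\}$, so minimality forces $g''=g$. Thus $x\in F$, that is,
$$\lceil\varepsilon\tau_l\rceil\ge a_l\lfloor\varepsilon s\rfloor\quad\text{for all }l. \tag{10}$$
Taking $\varepsilon=\frac12$ shows that all $\tau_l\ge-1$. If $s=1$, criterion (ii) applies.

Since some $\tau_l-a_ls\le-2$, inequality (10) fails whenever $\varepsilon\ge\frac12$ and $\varepsilon s$ is an integer. Taking $\varepsilon=\frac12$ excludes even $s$. Taking $\varepsilon=(s+1)/(2s)$ excludes odd $s\ge3$ when $d\ge3$.

There remains the case where $d=2$ and $s\ge3$ is odd. Now (10) with $\varepsilon=\frac12$ gives $s=3$ and all $a_l\le1$, with $\tau_l\in\{1,2\}$ whenever $a_l=1$. Both sides of the relation therefore have unit coefficients, and we may exchange their roles. The representation $(\xi+2\cdot\mathbf 1,\tau-2a)$ has coefficients

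- in $\{-1,0\}$ on the $w_l$ with $a_l=1$,
- in $[-1,2]$ on the $v_i$, and
- in $[-1,1]$ on the remaining $w_l$.

So (ii) applies after the exchange. ∎

**Lemma 7.** *If $H_F$ has excess 0 and $|Z|\ge3$, then $Z$ has a closed subset of size 3.*

**Proof.** Use the basis $H_F$ to give coordinates to the vectors of height 1. A set $U\subseteq Z$ is closed exactly when, for every $y\in\operatorname{conv}(U)$, the vector $\lceil y\rceil$ dominates an element of $U$. Hence imposing an integer upper bound on one coordinate preserves closedness.

Let $U$ be a minimal closed set with at least three elements. Translate so that each coordinate has maximum 0 on $U$. By minimality, each coordinate is negative on at most two elements of $U$.

Call $u\in U$ *deep* if its smallest entry is at most $-2$. For such a $u$, fix a coordinate $i(u)$ where this entry occurs, and let $N(u)$ be the set of elements of $U$ that are negative there. For other $u$, put $N(u)=\{u\}$. Thus $u\in N(u)$ and $|N(u)|\le2$.

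If $u$ and $u'$ are deep, then an element of $U$ dominated by $\lceil(u+u')/2\rceil$ lies in $N(u)\cap N(u')$. It follows that there is a three-element set $U'\subseteq U$ with $N(u)\subseteq U'$ for all $u\in U'$. Indeed, if no element is deep, any triple will do. If $u_0$ is deep, take any triple containing $\bigcup_{u\in N(u_0)}N(u)$.

We claim that $U'$ is closed. Let $y=\sum_{u\in U'}\lambda_uu$ be a convex combination such that $\lceil y\rceil$ dominates no element of $U'$. Then $\lceil y\rceil$ has a negative coordinate $i$, and it dominates some $u'\in U\setminus U'$. Since $u'_i<0$, exactly one $u\in U'$ is negative at $i$, and $\lambda_uu_i\le-1$. As $\lambda_u<1$, this $u$ is deep. Then $y_{i(u)}\le-1$, so $u'\in N(u)\subseteq U'$, a contradiction. ∎

**Proof of (4).** We use induction on $r$, working in the linear span of the given Hilbert basis. If the minimal Hilbert basis $H$ of its cone has at most $r+k$ elements, we add reducible elements of the given basis to reach size $r+k$. This covers $r=1$. Otherwise it suffices to find the required subset in $H$.

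Fix a facet $F$, and let $e$ be the excess of $H_F$. If $e\ge k$, apply the induction hypothesis to $H_F$ and add an element of height 1, which exists by (2). The resulting set is a Hilbert basis of the required rank and size.

Let $e<k$, and put $q=k-e+1\in\{2,3\}$. There are at least $q$ elements in $H\setminus F$. List their heights as $1=t_1\le t_2\le\cdots$. We consider sets
$$S=H_F\cup\{g_1,\dots,g_q\},$$
where the $g_i\in H$ are distinct and $g_i$ has height $t_i$. Such a set has $r+k$ elements and generates the lattice.

Since $S$ contains all elements of $H$ of height less than $t_q$, it has no hole below that height. Moreover, a hole of height $t_q$ dominates an element of $H\setminus S$ of the same height. If $S$ is not a Hilbert basis, Lemma 5 gives two holes whose heights sum to at most $t_1+\dots+t_q$.

For $q=2$, this forces $t_2=1$, and both holes have height 1. In that case Lemma 6 provides a choice of $g_1,g_2$ without such holes.

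Now let $q=3$, so that $H_F$ is a lattice basis of its span. If $S$ has a hole, the height bound gives $t_3\le t_2+1$, and some hole has height exactly $t_3$. In each possible case we choose the $g_i$ so as to rule this out.

*Case 1: $t_3=1$.* Apply Lemma 7.

*Case 2: $t_2=t_3=t\ge2$.* Write vectors as $(\text{height},f)$ in the basis $\{g_1\}\cup H_F$. Every integral vector of $\operatorname{cone}(H)$ of height less than $t$ has $f\ge0$. For $(t,f)\in H$, applying this to $(t-1,\lceil(t-1)f/t\rceil)$ gives $f\ge-\mathbf 1$.

We claim that there are distinct $(t,f),(t,f')\in H$ such that either $f$ and $f'$ have no common entry $-1$, or $f'\le f+\mathbf 1$. Take any two elements of height $t$, and suppose they have a common entry $-1$. By symmetry, assume $M=\max_i(f_i-f_i')\ge\max_i(f'_i-f_i)$. The vector $x=f+\lceil(f'-f)/M\rceil$ has a negative entry, and satisfies $x\le f+\mathbf 1$ and $x\not\ge f$. Since $(t,x)\in\operatorname{cone}(H)$, it dominates an element $(t,f'')\in H$. The pair $f,f''$ proves the claim.

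Take such a pair as $g_2,g_3$. An integral vector $(t,x)\in\operatorname{cone}(S)$ satisfies $x\ge\lambda f+\lambda'f'$ with $\lambda,\lambda'\ge0$ and $\lambda+\lambda'\le1$. It is not a hole if $\lambda=1$ or $\lambda'=1$, so assume $\lambda,\lambda'<1$. If $\lambda+\lambda'<1$, or if there is no common entry $-1$, then $x\ge0$. Otherwise $x\ge f'-\lambda(f'-f)$ with $f'-f\le\mathbf 1$, so $x\ge f'$. Hence $S$ has no hole of height $t$.

*Case 3: $t_3=t_2+1$.* Choose $g_3$ so that the largest coordinate $m$ of $\delta=g_3-g_1-g_2$, in the basis $H_F$, is as small as possible. Suppose $S$ has a hole. Both holes from Lemma 5 then have height $t_3$ and involve all of $g_1,g_2,g_3$.

Take one in which the coefficients $\lambda_1,\lambda_2,\lambda_3$ of these elements satisfy $\lambda_3\le\frac12$. Its height gives
$$\lambda_1-\lambda_2=(1-\lambda_2-\lambda_3)t_3 .$$
Since $t_3\ge2$, the values allowed in Lemma 5 force $\lambda_1=\lambda_2=1-\lambda_3$. The hole is therefore $g_1+g_2+\lceil\lambda_3\delta\rceil$.

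If $m\le1$, this vector dominates $g_3$ and is not a hole. If $m\ge2$, it dominates an element $g'\in H$ of height $t_3$ such that all coordinates of $g'-g_1-g_2$ are at most $\lceil m/2\rceil<m$. This contradicts the choice of $g_3$. ∎

**Proof of Theorem 2.** By (1), the rows tight at the vertex form a Hilbert basis. It has rank $n$, and its cone is pointed because the polyhedron is full-dimensional. Statement (4) selects $n+k$ rows of rank $n$, and by (1) their inequalities form a TDI system. For $k=3$, the system $Ax\le0$ whose rows are the ten vectors at the end of Section 2 is a counterexample. ∎

## References

[1] D.E. Bell, "A theorem concerning the integer lattice," *Studies in Applied Mathematics* 56 (1977) 187–188.

[2] W. Bruns, "On the integral Carathéodory property," *Experimental Mathematics* 16 (2007) 359–365; numbering as in arXiv:math/0612538.

[3] W. Bruns and J. Gubeladze, "Normality and covering properties of affine semigroups," *Journal für die reine und angewandte Mathematik* 510 (1999) 161–178.

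[4] W. Bruns, J. Gubeladze, M. Henk, A. Martin and R. Weismantel, "A counterexample to an integer analogue of Carathéodory's theorem," *Journal für die reine und angewandte Mathematik* 510 (1999) 179–185.

[5] W. Bruns, J. Gubeladze and M. Michałek, "Quantum jumps of normal polytopes," *Discrete & Computational Geometry* 56 (2016) 181–215.

[6] P. Dueck, S. Hoşten and B. Sturmfels, "Normal toric ideals of low codimension," *Journal of Pure and Applied Algebra* 213 (2009) 1636–1641.

[7] A.M.H. Gerards and A. Sebő, "Total dual integrality implies local strong unimodularity," *Mathematical Programming* 38 (1987) 69–73.

[8] H.E. Scarf, "An observation on the structure of production sets with indivisibilities," *Proceedings of the National Academy of Sciences of the USA* 74 (1977) 3637–3641.

[9] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[10] A. Sebő, "Hilbert bases, Carathéodory's theorem and combinatorial optimization," in: R. Kannan and W.R. Pulleyblank, eds., *Integer Programming and Combinatorial Optimization* (University of Waterloo Press, Waterloo, 1990) pp. 431–455.
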